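\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\df}{def}

\begin{document}

\title{Blind Deinterleaving of Markov Chains over a Shared Alphabet under Arbitrary Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the recovery of $k$ Markov chains on a common alphabet of $n$ letters from a single stream in which their outputs are interleaved without labels. Earlier guarantees need disjoint alphabets or a special switching rule. We show that no model of the switching is needed. If $n$ is at least a constant multiple of $k$, almost every tuple of chains is determined by the probabilities of finite windows, simultaneously for all stationary switches that use every chain. The switch is determined as well. The linear relation is optimal up to the constant, since no finite window suffices when $k\geq n$. We obtain an estimator that converges uniformly over all schedules that give each chain a fixed share of the turns, even if they are chosen with knowledge of the chains. For $n\geq(k+2)^3$ and an explicit rank condition on the schedule, we also learn smoothed chains in polynomial time from polynomially many samples.
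\end{abstract}

\section{Introduction}

\subsection{Deinterleaving}
Many data streams merge the outputs of several sources without recording which source produced which symbol. This happens in intrusion detection and genomics \cite{batu}, activity recognition \cite{landwehr}, computer forensics \cite{ssw} and radar pulse analysis \cite{pinsolle}. Batu, Guha and Kannan \cite{batu} formalized the corresponding learning problem. There are $k$ independent Markov chains. At each time, a hidden switch selects one of them, which makes a step and emits its new state while the others stay idle. The goal is to learn the chains from the emitted letters.

\subsection{Disjoint Alphabets}
When the chains use disjoint alphabets, it is enough to find a partition of the letters. The work in \cite{batu} does so for a first order Markov switch by testing the frequencies of short words. Seroussi, Szpankowski and Weinberger \cite{ssw} allow both the sources and the switch to have finite memory. They give conditions for uniqueness and prove that penalized maximum likelihood is consistent. The work in \cite{pinsolle} extends this approach to renewal processes. In these settings, the partition reveals the entire switching sequence.

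\subsection{Shared Alphabets}
When the alphabets overlap, the switching sequence stays hidden even if all parameters are known. In \cite{batu}, two chains are recovered under a memoryless switch, given a technical condition on a transition that distinguishes them. Copies of one chain under a memoryless switch are studied in \cite{gillblad}. The work in \cite{ssw} singles out overlapping alphabets as a more challenging problem and leaves it open. There are likelihood based procedures for more general models \cite{landwehr,minot,bao}. However, as noted in \cite{pinsolle} about \cite{minot}, consistency has not been proved. We are not aware of an identifiability result for shared alphabets that covers general Markov switches, even with two chains.

\subsection{Mixtures and Hidden Markov Models}
A switch that never changes its selection gives an ordinary mixture of Markov chains. Gupta, Kumar and Vassilvitskii \cite{gkv} recover nondegenerate mixtures from words of length three when $n\geq2k$; see also \cite{spaeh}. They observe that fixing the middle letter gives a matrix of rank $k$, and that every transition appears in a left factor and in a right factor of these matrices. We use both observations. With interleaving, however, a chain can skip the middle position, and the matrices no longer have low rank.

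Under a Markov switch, the stream is a hidden Markov process with $kn^k$ states. Spectral methods \cite{mossel,hsu} and generic identifiability results \cite{allman} for hidden Markov models do not separate this state space into its sources. Under a general switch, the stream need not have a finite state description at all.

\subsection{Contributions and Organization}
Real schedulers can be periodic, bursty or deliberately obscure. We therefore treat the switch as an unknown nuisance, which is only required to be independent of the trajectories of the chains. Our results are as follows.
\begin{itemize}
\item For $n\geq C_0k$, where $C_0$ is an absolute constant, almost every tuple of chains is identifiable under every stationary switch that uses all of them (Theorem~\ref{thm:main}). The competing explanation may consist of any $k$ chains and any switch. In this range, this settles the shared alphabet problem of \cite{batu,ssw} for generic first order sources, and it removes the finite memory assumption on the switch.
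\item These chains can be estimated from one stream, uniformly over deterministic schedules (Corollary~\ref{cor:any}).
\item For $n\geq(k+2)^3$ and a rank condition on the schedule, polynomial time and sample size suffice for smoothed chains (Theorem~\ref{thm:alg} and Corollary~\ref{cor:smooth}).
\item For $k\geq n$, no finite window identifies generic chains, even locally (Theorem~\ref{thm:lower}).
\end{itemize}
We define the model in \autoref{sec:formulation}. \autoref{sec:method} contains the uniqueness proof and the algorithm. \autoref{sec:analysis} contains the sample bounds and the limit on $k$. We close in \autoref{sec:conclusion} with the questions that remain.

\section{Problem Formulation}\label{sec:formulation}
A \emph{chain} on the letters $[n]=\{1,\ldots,n\}$ is a stochastic matrix $P$ together with a stationary distribution $\pi$, from which it is started. For the chain with label $j\in[k]$, we write
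\begin{align}
F_j(x,y)=\pi_j(x)P_j(x,y), && C_j=F_j-\pi_j\pi_j^\top .
\end{align}
It gives a word $w$ the probability $q_j(w)=\pi_j(w_1)\prod_tP_j(w_t,w_{t+1})$, and the empty word the probability $1$. A \emph{pattern} $s\in[k]^\ell$ assigns a label to each of $\ell$ consecutive positions. Given the pattern, the output has the law
\begin{align}
Q_s(w)=\prod_{j=1}^kq_j\big((w_t)_{t:s_t=j}\big), && w\in[n]^\ell.
\end{align}
A \emph{switch} is any stationary process on $[k]$ that is independent of the trajectories of the chains. If $c_s$ is the probability of the pattern $s$, the stream has the word probabilities
\begin{align}
p(w)=\sum_{s\in[k]^\ell}c_sQ_s(w).\label{eq:p}
\end{align}
We call a law on $[k]^L$ \emph{consistent} if its marginals on the first and the last $L-1$ positions agree. Every consistent law comes from a switch, namely its Markov extension of order $L-1$.

\begin{definition}
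A window length $L$ is \emph{sufficient} for a switch if each label occurs at least three times in some pattern of length $L$ that has positive probability.
\end{definition}

If every label has probability at least $\alpha$, then $L=\lceil3/\alpha\rceil$ is sufficient, because each label occurs at least three times on average. If $c_{jjj}>0$ for all $j$, then $L=3$ is sufficient.

Some tuples of chains have to be excluded. For example, memoryless chains under a memoryless switch reveal only their average distribution. We exclude a null set that does not depend on the switch.

\begin{definition}
A tuple of chains is \emph{generic} if the $kn(n-1)$ numbers $P_j(x,y)$ with $y<n$ are algebraically independent over $\Q$.
\end{definition}

Lebesgue almost every tuple is generic, and generic chains have positive entries. The switch may depend on their parameters in any way.

Let $V$ and $Z$ be disjoint sets of letters with $|Z|=k(|V|+1)$ and $V\cup Z\neq[n]$. A \emph{block} is the square matrix formed by restricting the vectors $\pi_j$ and $F_j(\cdot,v)$, for $j\in[k]$ and $v\in V$, to $Z$. We use the same name when $F_j(v,\cdot)$ replaces $F_j(\cdot,v)$. For a pattern of the form $s=(j,s',j)$, we also define
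\begin{align}
R_s(w)=C_j(w_1,w_\ell)\,Q_{s'}(w_2\ldots w_{\ell-1}).
\end{align}

\begin{lemma}\label{lem:generic}
A generic tuple has the following properties.
\begin{enumerate}
\item For each letter $v$, the numbers $\pi_j(x)$ and $F_j(x,y)$ with $x,y\neq v$ are algebraically independent. In particular, every block is invertible and the time reversed tuple is generic. If $n\geq3$ and $y\neq y'$, the $k$ ratios $\pi_j(y')/\pi_j(y)$ are distinct.
\item If $k\leq n$, the vectors $Q_s$, $s\in[k]^\ell$, are linearly independent for every $\ell$. If $2k\leq n$, they remain so after all the $R_s$ are added.
\end{enumerate}
\begin{proof}
The row and column sums of $F_j$ equal $\pi_j$, which sums to one. Hence, the $kn(n-1)$ listed numbers determine all the $P_j$ by rational formulas, so they are algebraically independent. The entries of a block are distinct numbers from such a list.

For the second part, the relevant minors are rational functions of the $P_j$ over $\Q$. It is thus enough to find one positive tuple for which independence holds. For $k\leq n$, we take memoryless chains with linearly independent $\pi_j$. For $2k\leq n$, we also choose vectors $\zeta_j$ with zero sum such that all the $\pi_j$ and $\zeta_j$ are independent, and set $F_j=\pi_j\pi_j^\top+\epsilon\zeta_j\zeta_j^\top$. As $\epsilon\to0$, the vectors $Q_s$ and $R_s/\epsilon$ converge to distinct tensor products of these $2k$ vectors. Hence, they are independent for small $\epsilon>0$.
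\end{proof}
\end{lemma}

\section{Methodology}\label{sec:method}
In Sections~\ref{sec:count} to \ref{sec:unique}, we fix a generic tuple and a switch for which $L$ is sufficient. We also fix a second system, consisting of $k$ arbitrary chains and an arbitrary switch, and mark its quantities with primes. We assume that $p'(w)=p(w)$ for all words of length at most $L$.

All constants in the $O(\cdot)$ notation are absolute. We assume $n\geq C_0k$, where $C_0$ is chosen last. This is used only to make finitely many $O(k)$ quantities smaller than fixed fractions of $n$.

\subsection{Counting Parameters}\label{sec:count}
The second system is not generic, and neither switch is. We handle this by counting how many algebraic relations they can impose on the true chains, as in the proof that generic matrices are rigid \cite{valiant}.

\begin{definition}
Let $Z$ be a finite array of reals and $\K$ a subfield of $\R$. The \emph{deficiency} $\df(Z/\K)$ is the number of entries of $Z$ minus the transcendence degree of $\K(Z)$ over $\K$. We write $\df(Z)$ when $\K=\Q$.
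\end{definition}

The array $F$ of all the $F_j(x,y)$ has $\df(F)=kn$. We write $\trdeg\K$ for the transcendence degree over $\Q$.

\begin{lemma}\label{lem:count}
The following hold.
\begin{enumerate}
\item $\df(Z)\leq\df(Z/\K)\leq\df(Z)+\trdeg\K$.
\item The deficiencies over $\K$ of disjoint subarrays of $Z$ sum to at most $\df(Z/\K)$.
\item A surjective affine map with coefficients in $\K$ does not increase the deficiency over $\K$.
\item Let the subspace $\Omega\subset\R^m$ have a basis over $\K$. If the columns of $G\in\R^{m\times k}$ have rank $k-d$ modulo $\Omega$, then $\df(G/\K)\geq d(m-\dim\Omega-k)$.
\item Let $n/2\leq m\leq n$, and let $(G_y)_{y\in[n]}$ be an array of $m\times k$ matrices with deficiency $O(kn)$. If $\dim\Omega=O(k)$, the columns of $G_y$ are independent modulo $\Omega$ for all but $O(k)$ letters $y$.
\end{enumerate}
\begin{proof}
The first two claims follow from the monotonicity and subadditivity of the transcendence degree. For the third, we complete the map to an invertible one and use the second.

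An $a\times b$ matrix of rank $r$ is rationally determined by $r$ of its rows and $r$ of its columns. These contain $r(a+b-r)$ entries, so its deficiency is at least $(a-r)(b-r)$. Applying this to the image of $G$ in $\R^m/\Omega$ gives the fourth claim.

For the fifth, let $\K$ be generated by a basis of $\Omega$. The array has deficiency $O(kn)$ over $\K$, and each exceptional letter contributes at least $m-O(k)\geq n/4$ to it.
\end{proof}
\end{lemma}

\subsection{Words with Three Free Letters}
Consecutive turns of a chain may be far apart, and the number of patterns grows exponentially with the distance. To keep the number of unknowns small, we fill the intermediate positions with one fixed letter $o$. For $a,b\geq0$ with $a+b+3\leq L$, we define the matrices
\begin{align}
S^{ab}_y(x,z)=p(x\,o^a\,y\,o^b\,z),
\end{align}
where $o^a$ denotes $a$ copies of $o$.

\begin{lemma}\label{lem:form}
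For any chains and any switch, there are numbers $\beta_j\geq0$ and vectors $u_j^0,u_j^1,v_j^0,v_j^1\in\R^n$, depending on $(o,a,b)$, such that
\begin{align}
S^{ab}_y(x,z)=\sum_j\big[&\beta_jF_j(x,y)P_j(y,z)+F_j(x,y)u_j(y,z)\nonumber\\
&+v_j(x,y)P_j(y,z)\big]+N_y(x,z),\label{eq:form}
\end{align}
where
\begin{align}
u_j(y,z)&=u_j^0(z)+P_j(y,o)u_j^1(z),\\
v_j(x,y)&=v_j^0(x)\pi_j(y)+v_j^1(x)P_j(o,y).
\end{align}
Here, $N_y$ is a combination of $4k$ matrices that do not depend on $y$. Their coefficients are the products of $\pi_j(y)$ or $P_j(o,y)$ with $1$ or $P_j(y,o)$. Moreover:
\begin{enumerate}
\item Modulo $\Omega_z=\spn\{\pi_i,F_i(\cdot,o),F_i(\cdot,z):i\in[k]\}$,
\begin{align}
S_y^{ab}(\cdot,z)\equiv\sum_jF_j(\cdot,y)\big(\beta_jP_j(y,z)+u_j(y,z)\big).\label{eq:column}
\end{align}
\item If $\beta_j=0$ at all $(a,b')$ with $b'<b$, then $u_j^1=0$ at $(a,b)$.
\item If the chains are positive and $L$ is sufficient, each label $j$ has $\beta_j>0$ at some $(a,b)$.
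\end{enumerate}
\begin{proof}
We group the patterns in \eqref{eq:p} by the label $j$ at the position of $y$, and by the previous and next turns of $j$ within the word. The factor of $Q_s$ that enters $y$ is $\pi_j(y)$ if there is no previous turn, and $P_j(o,y)$ if that turn is a filler position. If it is the first position, we get $F_j(x,y)$, and no other factor depends on $x$. Similarly, the factor that leaves $y$ is $1$, $P_j(y,o)$ or $P_j(y,z)$, and in the last case no other factor depends on $z$. The remaining factors do not depend on $y$. These nine cases give \eqref{eq:form}.

Let the first position have the label $i$. Unless the next turn of $i$ is the position of $y$, the dependence on $x$ is through $\pi_i(x)$, $F_i(x,o)$ or $F_i(x,z)$. This gives \eqref{eq:column}.

Finally, $\beta_j$ is the sum of $c_s\prod_{i\neq j}q_i(o^{n_i})$ over the patterns in which $j$ occupies exactly the three free positions, where $n_i$ counts the turns of $i$. With stationarity, this gives the third claim. If a pattern makes a nonzero contribution to $u_j^1$, we cut it just after the third turn of $j$. The resulting prefix contributes a positive term to $\beta_j$ at some $(a,b')$ with $b'<b$, which gives the second claim.
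\end{proof}
\end{lemma}

The sum $S_y=\sum_{a,b}S_y^{ab}$ again has the form \eqref{eq:form}, and in the true system all of its $\beta_j$ are positive. Whenever this is the case, we can write
\begin{align}
S_y=G_yH_y^\top+\tilde N_y,\label{eq:square}
\end{align}
where $G_y,H_y\in\R^{n\times k}$ are given by
\begin{align}
G_y(x,j)&=F_j(x,y)+v_j(x,y)/\beta_j,\\
H_y(z,j)&=\beta_jP_j(y,z)+u_j(y,z).
\end{align}
The products $v_ju_j/\beta_j$ depend on $y$ in the same way as $N_y$. Hence, the matrices $\tilde N_y$ span a space of dimension at most $4k$.

\subsection{Eliminating the Switch}
The matrices $\tilde N_y$ may have full rank, and we know little about them beyond the dimension of their span. The next lemma shows that this is enough to separate the two terms of \eqref{eq:square}.

\begin{lemma}\label{lem:rigid}
Let $n/2\leq m\leq n$, and let $(G_y)_{y\in[n]}$ and $(H_y)_{y\in[n]}$ be arrays of $m\times k$ matrices, each with deficiency $O(kn)$. Let $\rank K_y\leq k$ for all $y$, and suppose that the matrices $\Delta_y=G_yH_y^\top-K_y$ span a space of dimension $O(k)$. Then, for all but $O(k)$ letters $y$, we have $\Delta_y=0$ and $\rank K_y=k$.
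\begin{proof}
Let $r_y=\rank\Delta_y\leq2k$, and write $\Delta_y=\Phi\Psi^\top$ with factors that have $r_y$ columns. Let $k-d_y$ be the rank of $G_y$ modulo the columns of $\Phi$, and $k-e_y$ the rank of $H_y$ modulo the columns of $\Psi$. Since $K_y=[G_y,\Phi][H_y,-\Psi]^\top$, Sylvester's rank inequality gives
\begin{align}
k\geq(k+r_y-d_y)+(k+r_y-e_y)-(k+r_y).
\end{align}
Thus, $r_y\leq d_y+e_y$.

We select a basis $(\Delta_y)_{y\in I}$ of the span greedily, in order of increasing $r_y$, so that $|I|=O(k)$. Fix a real $r\geq1$. Every $\Delta_y$ of rank at most $r$ is a combination of basis elements of rank at most $r$. The factors of these basis elements and the coefficients of the combinations generate a field $\K$ with
\begin{align}
\trdeg\K\leq2n\sum_{y\in I:\,r_y\leq r}r_y+O(kn).
\end{align}
If $r_y\leq r$, the row and column spaces of $\Delta_y$ have bases over $\K$. Since $m-3k\geq n/4$, Lemma~\ref{lem:count} gives $\df(G_y/\K)\geq d_yn/4$ and $\df(H_y/\K)\geq e_yn/4$. We sum over these letters, separately in each of the two arrays, and obtain
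\begin{align}
\sum_{y:\,r_y\leq r}r_y\leq16\sum_{y\in I:\,r_y\leq r}r_y+O(k).
\end{align}
We now integrate against $dr/r^2$ over $[1,\infty)$. Each letter with $r_y\geq1$ contributes exactly $1$ to the left side. Hence, there are at most $16|I|+O(k)=O(k)$ such letters. Lastly, Lemma~\ref{lem:count} with $\Omega=0$ shows that $G_y$ and $H_y$ have rank $k$ for all but $O(k)$ letters, which concludes the proof.
\end{proof}
\end{lemma}

A matrix of rank $k$ determines its factors only up to a change of basis, which could vary with $y$. The next lemma shows that it rarely varies. We write $f(x,y)$ for the row vector $(F_1(x,y),\ldots,F_k(x,y))$.

\begin{lemma}\label{lem:align}
Let $Y\subset[n]$ with $|Y|\geq n/2$, and let $\trdeg\K=O(kn)$. Let $A_y$ and $\tilde A_y$, for $y\in Y$, be real $k\times k$ matrices. Suppose that for all $x,y\in Y$ there are $g,h\in\K^k$ with
\begin{align}
(f(x,y)+g)A_y-(f(x,y)+h)\tilde A_x\in\K^k.\label{eq:align}
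\end{align}
Then there is a matrix $A$ such that $A_y=\tilde A_y=A$ for all but $O(k)$ letters $y\in Y$.
\begin{proof}
Let $D=\sum_{x,y\in Y}\rank(A_y-\tilde A_x)$. By averaging, one of the $A_y$, which we call $A$, satisfies $\sum_x\rank(A-\tilde A_x)\leq D/|Y|$. The triangle inequality for the rank, averaged over $x$, then gives $\sum_y\rank(A_y-A)\leq2D/|Y|$. Hence,
\begin{align}
r\triangleq\sum_{y\in Y}\big[\rank(A_y-A)+\rank(\tilde A_y-A)\big]\leq6D/n.
\end{align}
Let $\K_1$ be generated over $\K$ by all of these matrices. They are described by $A$ and by the factors of their differences from $A$, so $\trdeg\K_1\leq O(kn)+k^2+2kr$. By \eqref{eq:align}, the vector $f(x,y)$ satisfies $\rank(A_y-\tilde A_x)$ independent affine equations over $\K_1$. These vectors are disjoint subarrays of $F$. Thus,
\begin{align}
D\leq\df(F/\K_1)\leq O(kn)+12kD/n.
\end{align}
It follows that $D=O(kn)$ and $r=O(k)$.
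\end{proof}
\end{lemma}

\begin{proposition}\label{prop:most}
After a relabeling of the second system, there are numbers $\lambda_j\neq0$ and $\rho_j>0$, a set $B$ of $O(k)$ letters, and a space $\Omega$ of dimension at most $4k$ such that
\begin{align}
\pi_j'(y)=\rho_j\pi_j(y), && F_j'(\cdot,y)-\lambda_jF_j(\cdot,y)\in\Omega\label{eq:most}
\end{align}
for all $j$ and all $y\notin B$.
\begin{proof}
We fix $o$ and expand $S_y$ in both systems. Let $\K$ be generated by the numbers $\beta_j$ and the vectors $\pi_j$, $P_j(o,\cdot)$, $P_j(\cdot,o)$, $u_j^0$, $u_j^1$, $v_j^0$, $v_j^1$ of both systems. It has $O(kn)$ generators, whatever the value of $L$. Each of the arrays $(G_y)$ and $(H_y)$ is an invertible affine image of $F$ over $\K$, so each has deficiency $O(kn)$.

We first show that all $\beta_j'$ are positive. Let $\Pi:\R^n\to\R^m$ be a linear surjection over $\K$ whose kernel is spanned by the $4k$ vectors $u_j^0,u_j^1,v_j^0,v_j^1$ of the second system. By \eqref{eq:form}, $\Pi S_y\Pi^\top=K_y+\Pi N_y'\Pi^\top$, where
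\begin{align}
K_y=\sum_j\beta_j'\,\big(\Pi F_j'(\cdot,y)\big)\big(\Pi P_j'(y,\cdot)\big)^\top.
\end{align}
By \eqref{eq:square}, Lemma~\ref{lem:rigid} applies to $\Pi G_y$, $\Pi H_y$ and $K_y$. Thus, some $K_y$ has rank $k$, and no $\beta_j'$ vanishes.

Now \eqref{eq:square} holds in both systems. We apply Lemma~\ref{lem:rigid} again, without projecting. For $y$ in a set $Y$ that misses $O(k)$ letters, we get $G_yH_y^\top=G_y'H_y'^\top$, with rank $k$. Hence, $G_y'=G_yA_y$ and $H_y'=H_yA_y^{-\top}$ for an invertible $A_y$. Let
\begin{align}
D_y=\diag\big(\beta_j/\pi_j(y)\big), && E_y=\diag\big(\pi_j'(y)/\beta_j'\big).
\end{align}
Row $x$ of $G_y$ and row $y$ of $H_xD_x^{-1}$ both lie in $f(x,y)+\K^k$. Row $x$ of $G_y'$ and row $y$ of $H_x'E_x$ both lie in $f'(x,y)+\K^k$. Subtracting the last two rows gives \eqref{eq:align} with $\tilde A_x=D_xA_x^{-\top}E_x$. By Lemma~\ref{lem:align}, outside a set $B$ of $O(k)$ letters,
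\begin{align}
A_y=A, && E_y=A^\top D_y^{-1}A.\label{eq:congruence}
\end{align}
For distinct $y,y'\notin B$, the matrix $A^{-1}D_yD_{y'}^{-1}A=E_y^{-1}E_{y'}$ is diagonal. The diagonal entries of $D_yD_{y'}^{-1}$ are distinct by Lemma~\ref{lem:generic}. Thus, $A=\diag(\lambda_j)$ after a relabeling. Now \eqref{eq:congruence} gives the first claim with $\rho_j=\lambda_j^2\beta_j'/\beta_j$. The equality $G_y'=G_yA$ gives the second, where $\Omega$ is spanned by the vectors $v_j^0,v_j^1$ of both systems.
\end{proof}
\end{proposition}

\subsection{Uniqueness}\label{sec:unique}
It remains to remove the exceptional letters, the space $\Omega$ and the scale factors. For this, we return to the individual matrices $S_y^{ab}$.

\begin{proposition}\label{prop:rows}
With $\theta_j=\lambda_j/\rho_j$, there are vectors $\varphi_j$ such that
\begin{align}
P_j'(y,z)=\theta_jP_j(y,z)+\varphi_j(z)\label{eq:rows}
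\end{align}
for all $j$, $y$ and $z$.
\begin{proof}
\emph{Most entries of each column.} Fix $z$. By Lemma~\ref{lem:count}, there is a set $B_z\supset B$ of $O(k)$ letters outside which $F_1(\cdot,y),\ldots,F_k(\cdot,y)$ are independent modulo $\Omega+\Omega_z+\Omega_z'$. We compare \eqref{eq:column} in the two systems and use \eqref{eq:most}. For $y\notin B_z$ and every $(a,b)$, this gives
\begin{align}
\beta_jP_j(y,z)+u_j(y,z)=\lambda_j\big(\beta_j'P_j'(y,z)+u_j'(y,z)\big).\label{eq:match}
\end{align}
For each $j$, we choose a pair $(a,b)$ with $\max(\beta_j,\beta_j')>0$ and with $b$ as small as possible. By Lemma~\ref{lem:form}, such a pair exists, and for it neither $u_j$ nor $u_j'$ depends on $y$. By Lemma~\ref{lem:generic}, $P_j(\cdot,z)$ is not constant on any set of more than $2k$ letters. Hence, $\beta_j'>0$. Solving \eqref{eq:match} gives \eqref{eq:rows} for $y\notin B_z$, with some $\theta_j$ that does not depend on $z$. In particular,
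\begin{align}
F_j'(x,z)=\rho_j\theta_jF_j(x,z)+\rho_j\pi_j(x)\varphi_j(z),\quad x\notin B_z.\label{eq:partial}
\end{align}

Suppose that $\rho_j\theta_j\neq\lambda_j$. For $z\notin B$, \eqref{eq:most} and \eqref{eq:partial} show that $F_j(\cdot,z)$ agrees outside $B_z$ with a vector of $\Omega+\R\pi_j$. Then all entries of $F_j$ lie in a field with $O(kn)$ generators. This is impossible, as they have transcendence degree $n(n-1)$. Thus, $\theta_j=\lambda_j/\rho_j$.

\emph{All entries off the diagonal.} We now let $o$ be any letter, and let $y\notin\{o,z\}$. We restrict \eqref{eq:column} to the coordinates outside $B_o\cup B_y\cup B_z$. There, $\pi_i'=\rho_i\pi_i$, and \eqref{eq:partial} gives
\begin{align}
F_i'(\cdot,v)\in\lambda_iF_i(\cdot,v)+\R\pi_i, && v\in\{o,y,z\}.
\end{align}
By Lemma~\ref{lem:generic}, the restricted vectors $F_i(\cdot,y)$ are independent modulo the restricted $\Omega_z$. Hence, \eqref{eq:match} holds with this filler for all $y\notin\{o,z\}$. Choosing $(a,b)$ as before, we find that $P_j'(y,z)$ is an affine function of $P_j(y,z)$ on these letters. Its two coefficients are already determined by the letters outside $B_z$. Since $o$ is arbitrary, \eqref{eq:rows} holds whenever $y\neq z$.

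\emph{The diagonal.} The rows of $P_j$ and $P_j'$ sum to one. Thus, $P_j'=\theta_jP_j+\mathbf1\varphi_j^\top+\kappa_jI$ for some number $\kappa_j$. On the rows and columns outside $B$, we get
\begin{align}
F_j'-\lambda_jF_j=\rho_j\pi_j\varphi_j^\top+\rho_j\kappa_j\diag(\pi_j).
\end{align}
The left side has rank at most $4k$ by \eqref{eq:most}, so $\kappa_j=0$.
\end{proof}
\end{proposition}

\begin{proposition}\label{prop:scale}
For all $j$, we have $\pi_j'=\pi_j$ and $C_j'=\lambda_jC_j$.
\begin{proof}
We reverse time in both systems, choosing the reversed transitions arbitrarily at letters of probability zero. All of our assumptions are preserved. Fix $j$. By Proposition~\ref{prop:rows} for the reversed systems, there are a label $i$, a number $\theta$ and a vector $\psi$ such that
\begin{align}
F_j'(\cdot,y)=\pi_j'(y)\big(\theta F_i(\cdot,y)/\pi_i(y)+\psi\big)\label{eq:reverse}
\end{align}
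for all $y$. We take $y_0\notin B$ and $y\neq y_0$, and consider
\begin{align}
F_j'(\cdot,y)-\frac{\pi_j'(y)}{\pi_j'(y_0)}F_j'(\cdot,y_0)
\end{align}
on the coordinates outside $B$. By \eqref{eq:reverse}, this vector is $\theta\pi_j'(y)F_i(\cdot,y)/\pi_i(y)$ plus a multiple of $F_i(\cdot,y_0)$. By \eqref{eq:rows}, it is $\lambda_jF_j(\cdot,y)$ plus a combination of $F_j(\cdot,y_0)$ and $\pi_j$. Lemma~\ref{lem:generic} gives $i=j$ and $\theta\pi_j'(y)=\lambda_j\pi_j(y)$.

Thus, $\pi_j'(y)/\pi_j(y)$ is constant over $y\neq y_0$. By \eqref{eq:most}, it equals $\rho_j$ at every letter, so $\rho_j=1$. Averaging \eqref{eq:rows} over $y$ with the weights $\pi_j$ now gives $\varphi_j=(1-\lambda_j)\pi_j$, which is the claim.
\end{proof}
\end{proposition}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds for $n\geq C_0k$. Take a generic tuple of $k$ chains and any switch for which $L$ is sufficient. If $k$ arbitrary chains under an arbitrary switch give the same probabilities to all words of length $L$, then, after a relabeling,
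\begin{align*}
P_j'=P_j\ \text{ for all } j, && c_s'=c_s\ \text{ for all } s\in[k]^L.
\end{align*}
If the two streams have the same law, so do the two switches.
\begin{proof}
Let $J=\{j:\lambda_j\neq1\}$, and suppose that $J$ is not empty. Let $\ell\leq L$ be the smallest length of a pattern that repeats a label of $J$ and has positive probability under one of the switches. By stationarity and minimality, such a repetition in a pattern of length $\ell$ and positive probability occupies exactly the first and last positions.

For these patterns, Proposition~\ref{prop:scale} gives $Q_s'=Q_s+(\lambda_{s_1}-1)R_s$. For all other patterns of length $\ell$ and positive probability, it gives $Q_s'=Q_s$. Therefore,
\begin{align}
\sum_{s\in[k]^\ell}(c_s-c_s')Q_s=\sum_{s:\,s_1=s_\ell\in J}c_s'(\lambda_{s_1}-1)R_s.
\end{align}
By Lemma~\ref{lem:generic}, all coefficients vanish. Then $c_s=c_s'=0$ whenever $s_1=s_\ell\in J$, which contradicts the choice of $\ell$. Hence, the chains agree. The claims on the switches follow from \eqref{eq:p} and the independence of the $Q_s$.
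\end{proof}
\end{theorem}

\begin{remark}
The second system is allowed to contain unused chains, so the stream cannot be produced by fewer than $k$ chains. Moreover, for each $L$, the tuples for which the conclusion fails form a semialgebraic null set, by quantifier elimination. The conclusion thus holds on an open dense set, and is not special to transcendental parameters.
\end{remark}

\subsection{Efficient Algorithm}\label{sec:alg}
The preceding argument does not compute the decomposition \eqref{eq:square}. We now compute it from words of length three, under a condition on how the chains interrupt each other. We define the \emph{return matrix} $W$ by
\begin{align}
W(j,i)=c_{jij}\ \text{ for } i\neq j, && W(j,j)=0.
\end{align}
Let $U=\spn\{\pi_1,\ldots,\pi_k\}$. For $a=b=0$, the proof of Lemma~\ref{lem:form} gives $\beta_j=c_{jjj}$, $u_j^1=v_j^1=0$ and $u_j^0,v_j^0\in U$. It also gives
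\begin{align}
\tilde N_y=\sum_i\pi_i(y)M_i, && M_i\equiv\sum_jW(j,i)F_j,\label{eq:tri}
\end{align}
where the congruence is modulo $U\otimes U=\spn\{\pi_i\pi_j^\top\}$.

\begin{theorem}\label{thm:alg}
Let $k\geq2$ and $n\geq(k+2)^3$. There are a list of $n^{O(1)}$ blocks, whose index sets depend only on $n$ and $k$, and an algorithm with the following guarantee. Let $\eta\in(0,1)$ be a lower bound on
\begin{itemize}
\item the singular values of the listed blocks, the entries $F_j(x,y)$, and the gaps between the ratios $\pi_j(2)/\pi_j(1)$;
\item the numbers $c_{jjj}$ and the singular values of $W$.
\end{itemize}
Given all $p(xyz)$ up to an error $\xi\leq(\eta/n)^{C_1}$, the algorithm returns all $P_j(x,y)$ up to a relabeling and an error $(n/\eta)^{C_1}\xi$. Here, $C_1$ is an absolute constant, and the running time is polynomial in $n$ and $\log(1/\xi)$.
\begin{proof}
We first describe the algorithm for exact input. We call a linear map \emph{well conditioned} if it is injective with singular values between $(\eta/n)^{O(1)}$ and $(n/\eta)^{O(1)}$. The list consists of the blocks used below.

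\emph{Step 1: Split the two terms on small sets.} Take disjoint sets of letters with $|X|=(k+1)^2$ and $|Y|=k+2$. For vectors $h_y,m_x\in\R^k$, we define an array on $X\times Y$ by
\begin{align}
\Lambda(h,m)(x,y)=\sum_jG_y(x,j)h_y(j)+\sum_jm_x(j)\pi_j(y).
\end{align}
We claim that $\Lambda$ is well conditioned, also when one letter is deleted from $X$ or from $Y$. Take $Y'\subset Y$ with $k+1$ letters, and a unit vector $\omega$ on $Y'$ that is orthogonal to all the $\pi_j$. Every $|\omega_y|$ is at least $(\eta/n)^{O(1)}$, because the $\pi_j$ form a block on $Y'\setminus\{y\}$. Summing $\Lambda(h,m)$ against $\omega$ leaves $\sum_{y\in Y'}\omega_yG_yh_y$. Modulo $U$, the columns of $G_y$ are the $F_j(\cdot,y)$. Hence, a block with $V=Y'$ on $k(k+2)=|X|-1$ letters determines these $h_y$. Varying $Y'$ determines $h$, and a block with $V=\emptyset$ then determines $m$. Each stage loses a factor of at most $(n/\eta)^{O(1)}$, which proves the claim.

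Consider the matrix $p(xyz)$ with rows $(x,y)\in X\times Y$ and columns $z\in[n]$. By \eqref{eq:square} and \eqref{eq:tri}, it equals $\Lambda$ times the matrix whose rows are $H_y(\cdot,j)$ and $M_i(x,\cdot)$. Modulo $U$, these rows are $\beta_jF_j(y,\cdot)/\pi_j(y)$ and $\sum_jW(j,i)F_j(x,\cdot)$. They are well conditioned by a block with $V=X\cup Y$, which exists since
\begin{align}
(k+1)(|X|+|Y|+1)\leq(k+2)^3\leq n.
\end{align}
Thus, the column space $\mathcal C$ of the observed matrix is the range of $\Lambda$.

An element of $\mathcal C$ supported on $X\times\{y\}$ has $m=0$, by the claim for $Y\setminus\{y\}$. Hence, such elements, over all $y$, span $\{\Lambda(h,0)\}$. Likewise, an element supported on $\{x\}\times Y$ has $h=0$. Such elements give the restriction of $U$ to $Y$, and span $\{\Lambda(0,m)\}$. We split each column of the observed matrix along these two spaces. This yields $\tilde N_y(x,z)$ for $x\in X$, $y\in Y$ and all $z$.

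\emph{Step 2: Extend to all letters.} For each letter $y$, we run Step 1 with $Y\supset\{1,\ldots,k,y\}$. This expresses coordinate $y$ of a vector of $U$ through its first $k$ coordinates, so it gives $U$. For each letter $x$, we run Step 1 with $x\in X$. Since $y\mapsto\tilde N_y(x,z)$ lies in $U$, its values on $Y$ determine it. We now know every $\tilde N_y$ and every $K_y\triangleq G_yH_y^\top$.

\emph{Step 3: Separate the chains.} Let $\Pi$ be the orthogonal projection onto $U^\perp$. Expanding $y\mapsto\tilde N_y$ in an orthonormal basis of $U$ gives matrices
\begin{align}
\hat M_i\equiv\sum_jA(j,i)F_j \pmod{U\otimes U},
\end{align}
where $A$ is unknown but well conditioned. Let $\Phi_y$ and $\Psi_y$ have the columns $\Pi\hat M_i(\cdot,y)$ and $\Pi\hat M_i(y,\cdot)$. With $D_y=\diag(\beta_j/\pi_j(y))$, we have $\Phi_y=\Pi G_yA$ and $\Psi_y=\Pi H_yD_y^{-1}A$. Both are well conditioned, by blocks with $V=\{y\}$. Setting $\Theta_y=A^{-1}D_yA^{-\top}$, we get
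\begin{align}
\Pi K_y\Pi=\Phi_y\Theta_y\Psi_y^\top, && K_y\Pi=(G_yA)\Theta_y\Psi_y^\top.
\end{align}
We solve the first equation for $\Theta_y$ and the second for $G_yA$. As in \cite{leurgans}, we then diagonalize $\Theta_1\Theta_2^{-1}=A^{-1}D_1D_2^{-1}A$, whose eigenvalues are the ratios $\pi_j(2)/\pi_j(1)$. After a relabeling, its matrix $\Gamma$ of unit eigenvectors satisfies $A\Gamma=\diag(a_j)$, which is well conditioned. The $j$th diagonal entry of $\Gamma^{-1}\Theta_y\Gamma^{-\top}$ is $\beta_j/(a_j^2\pi_j(y))$. Normalizing its reciprocal over $y$ gives $\pi_j$.

\emph{Step 4: Fix the scale.} The $j$th columns of the matrices $G_yA\Gamma$ together form $a_j(F_j+v_j^0\pi_j^\top/\beta_j)$. Multiplying on the right by $I-\mathbf1\pi_j^\top$ gives $a_jC_j$. The words of length two satisfy
\begin{align}
p(xy)=\sum_{i,j}c_{ij}\pi_i(x)\pi_j(y)+\sum_j\frac{c_{jj}}{a_j}\,a_jC_j(x,y).
\end{align}
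This is a well conditioned linear system in the $c_{ij}$ and the $c_{jj}/a_j$, as we see by first applying $\Pi$ to one column. Since $c_{jj}\geq\eta$, we obtain $a_j$, and hence $P_j$.

\emph{Inexact input.} All the spaces above have known dimensions. We compute them by truncated singular value decompositions, and solve the linear systems by least squares. The relevant singular value gaps are at least $(\eta/n)^{O(1)}$. For the intersections in Step 1, this follows from the claim: if an array supported on $X\times\{y\}$ is within $t$ of $\Lambda(h,m)$, then $\|m\|\leq(n/\eta)^{O(1)}t$, and similarly for $\{x\}\times Y$ and $h$. The eigenvalues in Step 3 are real and $\eta$-separated, and $\Gamma$ is well conditioned. By the perturbation bounds for singular subspaces, least squares and simple eigenvectors \cite{stewart}, each operation amplifies a small error by at most $(n/\eta)^{O(1)}$. Only a constant number of these operations are composed, which concludes the proof.
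\end{proof}
\end{theorem}

\begin{remark}
For a memoryless switch with probabilities $\alpha_j>0$, the matrix $W=\diag(\alpha_j^2)(\mathbf1\mathbf1^\top-I)\diag(\alpha_j)$ has singular values at least $\min_j\alpha_j^3$. Since $\det W$ is a rational function of the transition probabilities of the switch, $W$ is also invertible for almost every Markov switch of any given order.
\end{remark}

\section{Complexity Analysis}\label{sec:analysis}
In this section, we observe one stream of length $T\geq L$, which is produced by a deterministic \emph{schedule} $s_1,\ldots,s_T$. The schedule may depend on the transition matrices, but not on the trajectories. Random schedules are covered by conditioning. Let $c$ and $\hat p$ be the frequencies of the patterns and of the words of length $L$, counted cyclically. Then $c$ is consistent, and we define $p$ from it by \eqref{eq:p}.

\begin{lemma}\label{lem:conc}
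If all $P_j(x,y)\geq\eta$, then with probability at least $1-\delta$,
\begin{align}
\|\hat p-p\|_\infty\leq\frac LT+\frac L\eta\sqrt{\frac{2\log(2n^L/\delta)}{T}}.
\end{align}
\begin{proof}
The chains are stationary, so a window that does not wrap around has the law $Q_s$ of its pattern. This bounds the bias by $L/T$. We reveal the letters in order. Two copies of a chain that start at different letters can be coupled to disagree after $r$ steps with probability at most $(1-\eta)^r$. Each letter lies in $L$ windows. Thus, the Doob martingale of $T\hat p(w)$ has increments of at most $L/\eta$. Azuma's inequality and a union bound over $w$ give the claim.
\end{proof}
\end{lemma}

\subsection{Arbitrary Schedules}
Given $k$ and $\alpha>0$, we set $L=\lceil3/\alpha\rceil$. Our estimator minimizes $\|p'-\hat p\|_\infty$ over all tuples of $k$ chains and all consistent laws $c'$ on $[k]^L$. Its error $d$ is the largest error in a transition probability, under the best relabeling.

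\begin{corollary}\label{cor:any}
Let $n\geq C_0k$, and let the chains be generic. There are $K,\gamma>0$, depending only on the chains and on $\alpha$, with the following property. For every schedule that gives each chain at least $\alpha T$ turns, with probability at least $1-\delta$,
\begin{align}
d\leq K\left(\frac{\log(2/\delta)}{T}\right)^{\gamma}.
\end{align}
\begin{proof}
Consider all triples made of a candidate tuple, a consistent $c'$, and a consistent $c$ that gives each label probability at least $\alpha$. They form a compact semialgebraic set, on which $d$ and $\|p'-p\|_\infty$ are continuous semialgebraic functions. By Theorem~\ref{thm:main}, the first vanishes wherever the second does. For such a pair of functions, the {\L}ojasiewicz inequality \cite[Cor.~2.6.7]{bcr} gives $d^N\leq K_1\|p'-p\|_\infty$ for some constants $N$ and $K_1$. The minimizer satisfies $\|p'-p\|_\infty\leq2\|\hat p-p\|_\infty$, so Lemma~\ref{lem:conc} concludes the proof.
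\end{proof}
\end{corollary}

\subsection{Smoothed Chains}
We now bound $\eta$ in a smoothed model, in the spirit of \cite{bcmv}. Let $\bar F_1,\ldots,\bar F_k$ come from arbitrary chains and have entries of at least $2n\sigma$. Any chain is within $O(n^3\sigma)$ of such a chain, in the $\ell_1$ distance between the matrices $F$. We set $F_j=\bar F_j+\sigma\Xi_j$, where the $\Xi_j$ are independent standard Gaussians on the space of matrices that have total sum zero and whose row sums equal their column sums.

\begin{corollary}\label{cor:smooth}
Let $k\geq2$ and $n\geq(k+2)^3$. With probability at least $1-1/n$, the $F_j$ define chains with the following property. For all $\beta,\epsilon,\delta\in(0,1)$ and every schedule in which the $c_{jjj}$ and the singular values of $W$ are at least $\beta$, a stream of length
\begin{align}
T\geq\left(\frac{n}{\sigma\beta}\right)^{O(1)}\frac{\log(2/\delta)}{\epsilon^2}
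\end{align}
gives $d\leq\epsilon$ with probability at least $1-\delta$, in polynomial time.
\begin{proof}
Each entry of $\Xi_j$ has variance at most $1$. Thus, all $F_j(x,y)\geq n\sigma$, except with probability at most $2kn^2e^{-n^2/2}$.

Fix a letter $v$, and consider the coordinates $\pi_j(x)$ and $F_j(x,y)$ with $x,y\neq v$. The affine map that recovers $F_j$ from them has Lipschitz constant at most $3n$. Hence, their covariance is at least $\sigma_1^2I$, where $\sigma_1=\sigma/(3n)$. After conditioning on an independent remainder, they are independent Gaussians with variance $\sigma_1^2$.

In an $m\times m$ block, each column is then within $t$ of the span of the others with probability at most $t/\sigma_1$. The smallest singular value is at least the smallest of these distances divided by $\sqrt m$. So it is below $\eta$ with probability at most $m^{3/2}\eta/\sigma_1$. Similarly, the probability that the chains are valid and two given ratios $\pi_j(2)/\pi_j(1)$ are within $\eta$ is at most $\eta/\sigma_1$.

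By a union bound, the conditions on the chains in Theorem~\ref{thm:alg} hold with $\eta=(\sigma/n)^{O(1)}$. They do not involve the schedule. We conclude by applying that theorem with $\min(\eta,\beta)$, and Lemma~\ref{lem:conc} with $L=3$.
\end{proof}
\end{corollary}

\subsection{As Many Chains as Letters}
Finally, we show that Theorem~\ref{thm:main} cannot hold for $k\geq n$, even when the true switch is memoryless and uniform.

\begin{theorem}\label{thm:lower}
Let $k\geq n\geq2$ and $L\geq2$. Take a generic tuple and a switch that gives positive probability to every pattern of length $L$. Then every tuple in some neighborhood of it gives the same probabilities to all words of length $L$ under a suitable switch.
\begin{proof}
The first $n$ chains form a generic tuple. By Lemma~\ref{lem:generic}, for each $\ell\leq L$, the vectors $Q_s$ with $s\in[n]^\ell$ form a basis of $\R^{n^\ell}$. The same holds for the vectors $Q_s'$ of any nearby tuple. Hence, there are unique numbers $d_s$ with
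\begin{align}
p-\sum_{s\in[k]^L}c_sQ_s'=\sum_{s\in[n]^L}d_sQ_s',\label{eq:correct}
\end{align}
and they tend to zero as the second tuple approaches the first.

The left side has total mass zero, so the $d_s$ sum to zero. It also has equal marginals on the first and the last $L-1$ positions. Summing $Q_s'$ over its first or last letter deletes the first or last label of $s$. By independence at length $L-1$, the two marginals of $(d_s)$ agree as well. Set $d_s=0$ for all other patterns. For a close enough tuple, $c_s+d_s$ is a positive consistent law, so it comes from a switch. By \eqref{eq:correct}, this switch reproduces $p$.
\end{proof}
\end{theorem}

\section{Conclusion}\label{sec:conclusion}
We showed that generic Markov chains on a shared alphabet can be recovered from their interleaving without a model of the switch. Finite windows identify up to a constant fraction of $n$ chains under every switch that uses them, and they cannot do so for $n$ chains. This gives an estimator that converges uniformly over schedules. Under a rank condition on the schedule, we also gave a polynomial time algorithm for up to about $n^{1/3}$ smoothed chains.

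We have not determined the best constant $C_0$ or the exponent in Corollary~\ref{cor:any}, and the estimator of that corollary is not known to be efficient. It remains open whether polynomial time is possible for all schedules or for $k$ linear in $n$, whether the law of the infinite stream identifies generic chains when $k\geq n$, and whether the results extend to sources of higher order.

\end{document}
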